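\documentclass[12pt,journal,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\fat}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Finite-Length Analysis of Resistive Memory
Channels with Scattered Selector Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Gao, Li, Dai, and Cai estimate the word error rate of a resistive
random-access memory (ReRAM) array from the distribution of its sneak path
(SP) rate and from the capacity and dispersion of a family of memoryless
channels. A short proof of their formulas is given in the same setting:
Bernoulli data and a fixed number of scattered active selector failures.
One orthogonal expansion yields the mean, variance, almost sure limit, and
asymptotic normality of the SP rate. One differentiation yields the capacity
and dispersion formulas, with a better error exponent and no restriction on
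the SP rate. For Bernoulli random codes, the error estimate is shown to be
exact over the decomposed channel and an upper bound over the ReRAM channel,
both up to a vanishing additive term.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{resistive} random-access memory (ReRAM) keeps a binary array
$\fat{x}=[x_{m,n}]_{N\times N}$ on a crossbar, representing 0 by a high
resistance $R_0$ and 1 by a low resistance $R_1$. During a read, current may
bypass a cell that stores 0 through three cells that store 1. Such a sneak
path (SP) lowers the measured resistance to a value $R_0'$ with
$R_1<R_0'<R_0$. Selectors block these paths unless they fail. A selector
failure (SF) at $(i,j)$ is \emph{active} if $x_{i,j}=1$, and $(m,n)$ is an
\emph{SP cell} if $x_{m,n}=0$ and $x_{m,j}=x_{i,n}=1$ for some active SF
$(i,j)$.

Detection under SFs was studied by Ben-Hur and Cassuto \cite{Ben} and by Chen
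\emph{et al.} \cite{CZH}. For coded arrays, \cite{Song21} modeled SPs as
memoryless noise, and \cite{Song23} obtained the asymptotic rates of that
approach and of optimal decoding. Song \emph{et al.} \cite{Source} addressed
finite arrays by decomposing the channel into memoryless channels indexed by
the SP rate. Their main result is an error estimate, obtained by quoting the
normal approximation of \cite{PPV}, together with formulas for its
ingredients. They find the variance of the SP rate by splitting the array in
two and sorting pairs of cells into four classes. For the capacity and
dispersion, they approximate five logarithmic terms and the corresponding
second moments, using two appendices of truncated Gaussian integrals. The
Gaussian shape of the SP rate distribution is observed numerically.

In this work, two short arguments replace those calculations. First, the SP
rate is a normalized sum of independent row and column terms plus a remainder
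of order $1/N$, so its statistics can be read off at once. Second, the exact
and approximate moments of the information density come from evaluating the
same function at two points, so it suffices to bound a derivative. We also
prove a precise form of the error estimate, the step that \cite{Source} quotes.

The tools are classical. The first argument is Hoeffding's projection
\cite{Hoeffding}; see \cite{CKS,LeMinh} for its row--column version. The second
ends with a Bhattacharyya integral, a standard way to bound equivocation and
mixture entropy \cite{HR,KT}. The closed forms, and the idea behind them of
treating the level $R_0$ as recognizable, are due to \cite{Source}. The coding
argument uses Shannon's threshold decoder \cite{Shannon} and the
Verd\'u--Han converse \cite{VH}, in the manner of the literature on mixed
channels and channels with state \cite{YHN,TT}.

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:main} states the theorem
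and gives the two arguments, and Sec.~\ref{sec:end} concludes. The coding
argument is in the Appendix.

\section{Coded ReRAM System Model}\label{sec:model}

Fix $0<q<1$, $\sigma>0$, $R_1<R_0'<R_0$, and an integer $K\ge1$. Constants in
$O(\cdot)$ may depend on these parameters. Logarithms are natural, $D[\cdot]$
denotes variance, and $\|U\|=E[U^2]^{1/2}$.

As in \cite{Source}, there are $K$ active SFs, and they are \emph{scattered}:
no two share a row or a column. After permuting rows and columns, they lie at
$(1,1),\dots,(K,K)$. These cells store 1, and all other entries are i.i.d.\
Bernoulli$(q)$. The \emph{ReRAM channel} outputs
\[
y_{m,n}=z_{m,n}+
\begin{cases}
R_1,&x_{m,n}=1,\\
R_0',&(m,n)\text{ is an SP cell},\\
R_0,&\text{otherwise},
\end{cases}
\]
where the $z_{m,n}$ are independent of $\fat{x}$ and i.i.d.\ with the
$\mathcal N(0,\sigma^2)$ density $\phi$. Let $n_0$ be the number of zeros in
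$\fat{x}$. The \emph{SP rate} $\lambda_N$ is the number of SP cells divided by
$n_0$, with $\lambda_N=0$ if $n_0=0$. Its probability mass function is $F_N$.

For $0\le\lambda\le1$, the memoryless \emph{$\lambda$-Gaussian channel} is
given by
\[
p_\lambda(y|1)=\phi(y-R_1),\qquad
p_\lambda(y|0)=\lambda\phi(y-R_0')+(1-\lambda)\phi(y-R_0).
\]
For a Bernoulli$(q)$ input $X$, let $p_\lambda(y)$ be the density of the
output $Y$, and put
\[
\imath_\lambda(x;y)=\log\frac{p_\lambda(y|x)}{p_\lambda(y)},\qquad
C_\lambda=E[\imath_\lambda(X;Y)],\qquad
V_\lambda=D[\imath_\lambda(X;Y)].
\]
Following \cite{Source}, we call $C_\lambda$ and $V_\lambda$ the capacity and
dispersion for this input. The \emph{decomposed channel} draws $\lambda$ from
$F_N$, independently of the data, and applies the $\lambda$-Gaussian channel
to all $N^2$ cells.

A random code of rate $R=N^{-2}\log M$ has $M$ equally likely codeword arrays
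with i.i.d.\ Bernoulli$(q)$ entries. Let $P_{\rm dec}$ and $P_{\rm ReRAM}$ be
its average word error probabilities under optimal decoding over the two
channels. In the ReRAM case we condition on the $K$ SFs being active, that is,
on the stored codeword having ones at those cells.

\section{Channel Decomposition and Finite-Length Analysis}\label{sec:main}

With $Q$ the standard Gaussian tail function, the estimate proposed in
\cite{Source} is
\[
P_N(R)=\sum_\lambda F_N(\lambda)\,
Q\!\left(\frac{N(C_\lambda-R)}{\sqrt{V_\lambda}}\right).
\]
The profile $F_N$ is described through
\[
a=1-q^2,\qquad \mu=1-a^K,\qquad s^2=(1-2q^2+q^3)^K-a^{2K}>0.
\]
To describe $C_\lambda$ and $V_\lambda$, let $\gamma=(R_0'-R_1)/(2\sigma)$ and
$L=e^{2\gamma(G-\gamma)}$ with $G\sim\mathcal N(0,1)$. For $j=1,2$, set
\begin{align}
\widetilde S_j={}&qE\Big[\big(-\log(q+(1-q)\lambda L)\big)^j\Big]
+(1-q)\lambda E\Big[\big(-\log(1-q+qL/\lambda)\big)^j\Big]\nonumber\\
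&+(1-q)(1-\lambda)\big(-\log(1-q)\big)^j,\label{eq:S}
\end{align}
where the second term is 0 if $\lambda=0$. Put
$\widetilde C_\lambda=\widetilde S_1$ and
$\widetilde V_\lambda=\widetilde S_2-\widetilde S_1^2$. These are the closed
forms (14) and (17) of \cite{Source}.\footnote{For (17) this is immediate.
Formula (14) reads $H(q')-(1-q)H(\lambda)+q'C_{\rm BIAWGN}(q/q',\gamma)$, where
$H$ is binary entropy, $q'=q+(1-q)\lambda$, and
$C_{\rm BIAWGN}(p,\gamma)=-pE[\log(p+(1-p)L)]-(1-p)E[\log(1-p+pL)]$. Taking
the factors $q'$ and $q'/\lambda$ out of the logarithms turns the first two
terms of $\widetilde S_1$ into
$q'C_{\rm BIAWGN}(q/q',\gamma)-q'\log q'+(1-q)\lambda\log\lambda$. Adding the
third term and using $1-q'=(1-q)(1-\lambda)$ gives (14).}

\begin{theorem}
In the model of Sec.~\ref{sec:model}, the following hold.

1) As $N\to\infty$,
\begin{align}
E[\lambda_N]&=1-\Big(1-\frac{2K}{N}\Big)a^K-\frac{2K}{N}a^{K-1}
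+O(N^{-3/2}),\label{eq:mean}\\
D[\lambda_N]&=\frac{2s^2}{N}+O(N^{-3/2}).\label{eq:var}
\end{align}
Moreover, $\sqrt N(\lambda_N-\mu)\to\mathcal N(0,2s^2)$ in distribution, and
$\lambda_N\to\mu$ almost surely under any joint law of the arrays of different
sizes.

2) For every $\lambda\in[0,1]$, with
$\varepsilon=e^{-(R_0-R_1)^2/(8\sigma^2)}$,
\begin{equation}
0\le\widetilde C_\lambda-C_\lambda\le\varepsilon,\qquad
|\widetilde V_\lambda-V_\lambda|\le12\varepsilon.\label{eq:CV}
\end{equation}

3) As $N\to\infty$, uniformly in $R$,
\begin{align}
P_{\rm dec}&=P_N(R)+O\Big(\frac{\log N}{N}\Big),\label{eq:dec}\\
P_{\rm ReRAM}&\le P_N(R)+o(1).\label{eq:reram}
\end{align}
\end{theorem}

The theorem covers (6), (7), (11), (14), and (17) of \cite{Source}. Two of
these are written informally there and need interpretation. The $1/N$
correction in their (7) belongs to the mean, as in their derivation, since
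$\lambda_N$ itself fluctuates on the scale $N^{-1/2}$. Their (6) describes
$P_N(R)$ as an approximate minimum error probability. We read it with the
input distribution fixed, because $P_N(R)$ depends on $q$. Over the ReRAM
channel it is only an upper bound: Appendix~\ref{app:strict} shows that the
reverse of \eqref{eq:reram} is false.

\subsection{Probability Distribution of the SP Rate}\label{sec:rate}

An SF in the row or column of a zero cell cannot give that cell an SP. Hence a
zero cell $(m,n)$ is free of SPs exactly when
\[
e_{m,n}=\prod_{k\le K,\ k\ne m,n}(1-x_{m,k}x_{k,n})
\]
equals 1. Put $W=n_0/((1-q)N^2)$. Summing $a^K-e_{m,n}$ over the zero cells
gives $n_0(\lambda_N-\mu)$, and therefore
\begin{equation}
\lambda_N-\mu=\frac1{N^2}\sum_{m,n}h_{m,n}+(1-W)(\lambda_N-\mu),\qquad
h_{m,n}=\frac{1-x_{m,n}}{1-q}\,(a^K-e_{m,n}).\label{eq:id}
\end{equation}
Since $n_0$ is Binomial$(N^2-K,1-q)$, we have $\|1-W\|=O(1/N)$.

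For $m,n>K$, averaging $h_{m,n}$ over the entries of column $n$, or over those
of row $m$, gives respectively
\[
\xi_m=a^K-\prod_{k\le K}(1-qx_{m,k}),\qquad
\eta_n=a^K-\prod_{k\le K}(1-qx_{k,n}).
\]
These $2(N-K)$ bounded variables use disjoint entries and are i.i.d. They have
mean 0 and variance $s^2$, because a Bernoulli$(q)$ bit $x$ satisfies
$E[1-qx]=a$ and $E[(1-qx)^2]=1-2q^2+q^3$.

The residual $h_{m,n}-\xi_m-\eta_n$ averages to zero over column $n$, while a
residual with another column index does not involve that column. The same is
true of rows. Distinct residuals are thus orthogonal, and their sum has norm
$O(N)$. The cells in the first $K$ rows and columns contribute another $O(N)$
to $\sum h_{m,n}$. So \eqref{eq:id} becomes
\begin{equation}
\lambda_N=\mu+\frac{N-K}{N^2}\sum_{m=K+1}^N(\xi_m+\eta_m)+\delta_N,\qquad
\|\delta_N\|=O(1/N).\label{eq:lin}
\end{equation}

Part 1) follows. By \eqref{eq:lin}, the standard deviation of $\lambda_N$ is
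$s\sqrt{2/N}+O(1/N)$, which gives \eqref{eq:var}. The central limit theorem
gives the Gaussian limit. The fourth moment of the middle term and the second
moment of $\delta_N$ are $O(N^{-2})$, hence summable, so both terms tend to 0
almost surely.

For the mean, take expectations in \eqref{eq:id}. The last term contributes at
most $\|1-W\|\,\|\lambda_N-\mu\|=O(N^{-3/2})$ in absolute value. We have
$E[h_{m,n}]=0$ if $m,n>K$, and $E[h_{m,n}]=a^K-a^{K-1}$ for the $2K(N-K)$
cells with exactly one index at most $K$. The other $K^2$ cells contribute
$O(N^{-2})$. This proves \eqref{eq:mean}.\hfill$\blacksquare$

\emph{Remark.} The calculation in \cite{Source} replaces $n_0$ by $(1-q)N^2$,
that is, $\lambda_N$ by $W\lambda_N$. Part 1) holds for this variable too,
since it also satisfies \eqref{eq:lin} and equals $\mu W+N^{-2}\sum h_{m,n}$.

\subsection{Capacity and Dispersion of the $\lambda$-Gaussian Channel}
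\label{sec:cap}

Write the output density as $u+v+w$, where
\[
u=q\phi(y-R_1),\quad v=(1-q)\lambda\phi(y-R_0'),\quad
w=(1-q)(1-\lambda)\phi(y-R_0).
\]
Let $\ell_0=-\log(1-q)$, $\ell_1=-\log q$, and $\ell=\max(\ell_0,\ell_1)$. For
fixed $y$ and $t>0$, define
\[
A=\ell_1+\log\frac{u}{u+t},\qquad B=\ell_0+\log\frac{t}{u+t},\qquad
g_j(t)=uA^j+t(B^j-\ell_0^j),
\]
and extend $g_j$ continuously to $t=0$. Then
\begin{equation}
E[\imath_\lambda(X;Y)^j]=(1-q)\ell_0^j+\int g_j(v+w)\,dy,\qquad
\widetilde S_j=(1-q)\ell_0^j+\int g_j(v)\,dy.\label{eq:two}
\end{equation}
The first identity holds because $A=\imath_\lambda(1;y)$ and
$B=\imath_\lambda(0;y)$ at $t=v+w$. For the second, substitute
$y=R_1+\sigma G$ in $\int uA^j$ and $y=R_0'-\sigma G$ in $\int vB^j$ to obtain
the first two terms of \eqref{eq:S}.

It remains to bound $g_j'$. With $r=u/t$ we have $tB'=-uA'=r/(1+r)$, so
\begin{align*}
g_1'(t)&=-\log(1+r),\\
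g_2'(t)&=\log^2(1+r)-2\ell_0\log(1+r)+\frac{2r}{1+r}(\ell_0-\ell_1-\log r).
\end{align*}
For $r>0$,
\begin{equation}
\frac{2r}{1+r}\le\sqrt r,\quad \log(1+r)\le\sqrt r,\quad
\log^2(1+r)\le4\sqrt r,\quad |\log r|\le\frac{1+r}{\sqrt r}.\label{eq:el}
\end{equation}
The first inequality says $1/(1+r)\le1/(2\sqrt r)$, and integrating it gives
the second. The other two follow from the second, using
$1+r\le(1+\sqrt r)^2$ and $|\log r|\le\log(1+r)+\log(1+1/r)$. Hence
\[
0\le-g_1'(t)\le\sqrt{u/t},\qquad |g_2'(t)|\le(6+3\ell)\sqrt{u/t}.
\]
Completing the square in the Gaussian integral gives
\[
\int\!\!\int_v^{v+w}\sqrt{u/t}\;dt\,dy\le2\int\sqrt{uw}\,dy
=2\sqrt{q(1-q)(1-\lambda)}\;\varepsilon.
\]
Now $2\sqrt{q(1-q)}\le1$ and $\ell\sqrt{q(1-q)}\le\ell e^{-\ell/2}\le2/e$.
Subtracting the identities \eqref{eq:two} therefore gives
\[
0\le\widetilde C_\lambda-C_\lambda\le\varepsilon,\qquad
\big|\widetilde S_2-E[\imath_\lambda(X;Y)^2]\big|\le(6+12/e)\varepsilon.
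\]
Finally, \eqref{eq:S} shows that
$\widetilde C_\lambda\le q\ell_1+(1-q)\ell_0\le\log2$, so
$0\le\widetilde C_\lambda^2-C_\lambda^2\le2\varepsilon\log2$. Since
$6+12/e+2\log2<12$, this proves \eqref{eq:CV}.\hfill$\blacksquare$

\emph{Remark.} The estimates of \cite{Source} require $\lambda$ to stay away
from 0 and 1 and $(R_0-R_0')/\sigma$ to be large. Their exponent involves the
gap $R_0-R_0'$, whereas \eqref{eq:CV} has the larger gap $R_0-R_1$. The two
appendices there bound $E[\log(1+r)]$ and $E[\log^2(1+r)]$ for
$r=(1-\lambda)\phi(\sigma G+R_0'-R_0)/(\lambda\phi(\sigma G))$. We do not need
those bounds, but they also follow from \eqref{eq:el}, because
$E[\sqrt r]=\sqrt{(1-\lambda)/\lambda}\,e^{-(R_0-R_0')^2/(8\sigma^2)}$.

\section{Conclusion}\label{sec:end}

For Bernoulli data and a fixed number of scattered active SFs, the formulas
behind the finite-length bound of \cite{Source} follow from the expansion
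\eqref{eq:lin} and the identities \eqref{eq:two}. The former also proves that
the SP rate is asymptotically Gaussian. The latter give error bounds with
absolute constants at every SP rate and noise level.

\appendix

\subsection{Proof of \eqref{eq:dec}}\label{app:dec}

Both $p_\lambda(y|x)$ and $p_\lambda(y)$ are mixtures of the same three
Gaussian densities, whose log-ratios are affine in $y$. Thus
$|\imath_\lambda(x;y)|=O(1+|y|)$ uniformly in $\lambda$, and the moments of
$\imath_\lambda(X;Y)$ are bounded and continuous on $[0,1]$. The function
$\imath_\lambda(0;y)=\ell_0-\log(1+u/(v+w))$ is strictly increasing in $y$.
Hence $V_\lambda>0$, and by compactness $\min_\lambda V_\lambda>0$.

In either channel, let $\Lambda\sim F_N$ be the realized parameter: the drawn
$\lambda$, or the SP rate $\lambda_N$. It lies in the set $\mathcal L$ of
fractions in $[0,1]$ with denominator at most $N^2$, and
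$|\mathcal L|=O(N^4)$. Extend $\imath_\lambda$ to arrays by summation, and put
$J=N^{-2}\imath_\Lambda(\fat{x};\fat{y})$ and $\tau=5N^{-2}\log N$.

Decode to the unique codeword, if there is one, for which
$\max_{\lambda\in\mathcal L}\imath_\lambda(\cdot\,;\fat{y})>\log(MN^5)$. A
codeword $\bar{\fat{x}}$ that was not stored is independent of $\fat{y}$ and
satisfies $E[e^{\imath_\lambda(\bar{\fat{x}};\fat{y})}]=1$. By Markov's
inequality and the union bound, the error probability in either channel is at
most
\begin{equation}
\Pr(J\le R+\tau)+|\mathcal L|N^{-5}.\label{eq:ach}
\end{equation}

In the decomposed channel, fix $\lambda$, the codebook, and any decoder. The
event $J\le R-\tau$ means that
$p_\lambda(\fat{y}|\fat{x})/M\le N^{-5}\prod_{m,n}p_\lambda(y_{m,n})$.
Integrating over the disjoint decoding regions shows that this event and
correct decoding occur together with probability at most $N^{-5}$. Averaging
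gives
\begin{equation}
P_{\rm dec}\ge\Pr(J\le R-\tau)-N^{-5}.\label{eq:conv}
\end{equation}

The Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller} states that the
distribution function of a standardized sum of $n$ i.i.d.\ variables with
variance $V>0$ and third absolute central moment $\rho$ is within
$3\rho/(V^{3/2}\sqrt n)$ of the standard normal one. Applying it given
$\Lambda$, with $n=N^2$, we obtain for the decomposed channel
\begin{equation}
\sup_{R\in\mathbb R}|\Pr(J\le R)-P_N(R)|=O(1/N).\label{eq:BE}
\end{equation}
Since $|P_N'(R)|=O(N)$, a shift by $\tau$ changes $P_N$ by $O(\log N/N)$. Now
\eqref{eq:ach}--\eqref{eq:BE} give \eqref{eq:dec}.\hfill$\blacksquare$

Only the support of $F_N$ was used, so \eqref{eq:dec} also holds when the
number and positions of the SFs are random.

\subsection{Proof of \eqref{eq:reram}}

By \eqref{eq:ach} and \eqref{eq:BE}, it suffices to show that the distribution
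functions of $J$ in the two channels differ uniformly by $o(1)$.

In both channels $\|J-C_\Lambda\|=O(1/N)$. For the decomposed channel, this
follows by conditioning on $\Lambda$. For the ReRAM channel, condition on
$\fat{x}$. Then $J$ averages $N^2$ independent terms of bounded variance.
Exactly a fraction $\Lambda$ of the zero cells are SP cells, and the zero
cells form a fraction $(1-q)W$ of the array. Hence
$E[J|\fat{x}]=C_\Lambda+O(|1-W|)$, and the claim follows.

Differentiating the first identity of \eqref{eq:two}, as the linear bound on
$\imath_\lambda$ permits, gives
\[
\frac{dC_\lambda}{d\lambda}
=(1-q)E\big[\imath_\lambda(0;R_0'+\sigma G)-\imath_\lambda(0;R_0+\sigma G)\big]<0.
\]
By part 1) and a first-order expansion at $\mu$, the variable
$\sqrt N(J-C_\mu)$ has the same nondegenerate Gaussian limit in both channels.
Convergence of distribution functions to a continuous one is uniform, which
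completes the proof.\hfill$\blacksquare$

\subsection{Failure of the Reverse of \eqref{eq:reram}}\label{app:strict}

This is the gap between optimal decoding and treating SPs as noise, studied in
\cite{Song23}. Even with unknown SF positions, there are at most
$N^{2K}2^{2KN}=e^{O(N)}$ possible patterns $[e_{m,n}]$. Run the decoder of
Appendix~\ref{app:dec} with one score
$\sum_{m,n}\imath_{1-e_{m,n}}(\cdot\,;y_{m,n})$ for each pattern.

Given the first $K$ rows and columns, the remaining cells are independent uses
of the $(1-e_{m,n})$-Gaussian channels. Their $e_{m,n}$ have mean $a^K$, and
two of them are independent unless they share a row or column. By Chebyshev's
inequality, the score of the true pattern and codeword, divided by $N^2$,
tends in probability to $C^*=(1-\mu)C_0+\mu C_1$. Since $g_1$ is strictly
convex, $C^*>C_\mu$.

Let the rate tend to a point of $(C_\mu,C^*)$, and use a threshold
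$N^2\theta$ with $\theta$ strictly between that point and $C^*$. The union
bound gives $P_{\rm ReRAM}\to0$, whereas $P_N(R)\to1$.

\end{document}
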